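# BLOCK SOLVES WITH A FROZEN KKT FACTORIZATION IN NONNEGATIVE LEAST-SQUARES PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A randomized interior point step is proposed for nonnegative least-squares and monotone linear complementarity problems in $n$ variables. From a point in a wide neighbourhood of the central path, it reduces the complementarity gap by a constant factor. For any $1\le p\le n^{1/3}$ it needs one factorization and $O(\sqrt{n/p}\,\log n)$ solves with blocks of $p$ right-hand sides, and nearly linear further work per right-hand side. In particular, $O(n^{1/3}\log n)$ consecutive block solves suffice. A lower bound of order $\sqrt{n/p}$ is proved for all randomized methods that keep the scaling frozen. The analysis assumes exact real arithmetic.

## 1. Introduction.

Sign constraints accompany least-squares models whenever the unknowns are intensities, doses or concentrations. The resulting Nonnegative Least-Squares (NNLS) problem is

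$$\min_{x\ge0}\ q(x)=\frac12\|Ax-b\|^2, \tag{1.1}$$

where $A$ has $n$ columns. Interior point methods for (1.1) spend most of their time on systems with the matrix

$$\begin{pmatrix} I & A\\ A^T & -\Theta\end{pmatrix}\qquad\text{or, equivalently,}\qquad A^TA+\Theta, \tag{1.2}$$

where $\Theta$ is a positive diagonal scaling that depends on the iterate.

Bellavia, Gondzio and Morini [2] split the indices into "large" and "small" ones and obtained a preconditioner whose factorization can be frozen for several iterations. Centrality correctors [10], quasi-Newton steps [11] and rarely updated preconditioners [5] also exchange factorizations for solves. Once this is done, the solves become the obstacle. Many right-hand sides can be handled in one pass over the factors, but only if they are known together. As Zanetti and Gondzio [19] observe for correctors, each right-hand side depends on the previous answer.

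We ask how many solves really have to be consecutive. A *block solve of width $p$* applies the inverse of a factorized matrix, or its transpose, to at most $p$ vectors specified in advance.

Two ways of reducing the gap by a constant factor are known. Short-step methods [14] make $O(\sqrt n)$ consecutive solves and gain nothing from blocks. The recent method of Jiang, Kyng and Zöcklein [12] for linear programming uses one explicit inverse, which amounts to $n/p$ block solves. Better iteration bounds require structure, such as low rank [16] or an M-matrix [18].

We show that $O(\sqrt{n/p}\,\log n)$ block solves with one factorization are enough when $p\le n^{1/3}$ (Theorem 4.1). Apart from monotonicity, nothing is assumed about the matrix. For $p=n^{1/3}$ there are $O(n^{1/3}\log n)$ consecutive solves and $O(n^{2/3}\log n)$ right-hand sides. We know of no earlier method for general problems that gets below $\sqrt n$ consecutive solves with $o(n)$ right-hand sides.

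We also show that this trade-off cannot be improved while the scaling is frozen. If a randomized method uses $r$ blocks with $N$ right-hand sides in all, then $rN=\Omega(n)$ (Theorem 5.1). Hence the optimal number of block solves is determined up to a factor $\log n$ for every $p\le n^{1/3}$.

The method partitions the indices, as in [2], but it uses three sets. Small indices change slowly and are updated once per group of solves. For large indices we compute the exact rows and columns of the inverse. The difficulty is that one index becoming large can force a second to do so, then a third, and each discovery seems to need a new solve. We therefore keep newly large indices in a third set and follow their interaction through a rough entrywise estimate of the inverse. About $p$ of them can then be found before the factors are consulted again.

Several ingredients come from earlier work. The fixed-point form of a long step, its cocoercivity, and the idea of updating large coordinates more often appear in [12]. Our energy argument follows the principle of wave digital filters [8], with the hyperbolic mirror map of [9]. An explicit model of a matrix is built during the iteration in [13]. We use the sketch of [4] and a search for large changes similar to that of [7]. Lower bounds for matrix-vector products are given in [3, 6] for linear systems and in [15] for matrix games. Our lower bound must treat rounds and products separately, in a dimension proportional to the number of products. For this we use a mean-value property of random unitary matrices known in scattering theory [17].

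The results count consecutive uses of the factors. They do not bound the parallel time of the remaining arithmetic, and the lower bound does not cover methods that refactorize. The constants are not tuned and no experiments are reported.

Section 2 reduces an interior point step to a problem about a contraction. Section 3 solves that problem, given an entrywise estimate of the contraction. Section 4 computes the estimate and counts solves and operations. Section 5 proves the lower bound.

**1.1. Notations.** The symbol $\|\cdot\|$ is the 2-norm and $\|\cdot\|_F$ is the Frobenius norm. We write $e$ for the vector of ones and $e_j$ for a coordinate vector. Inequalities and scalar functions act on vectors componentwise. The symbol $\tilde O$ hides powers of $\log n$, and $n\ge2$. Real arithmetic operations, square roots and exponentials have unit cost.

## 2. The interior point step.

We work with the linear complementarity problem

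$$s=Mx+c,\qquad x,s\ge0,\qquad x^Ts=0, \tag{2.1}$$

where $M+M^T$ is positive semidefinite. Problem (1.1) corresponds to $M=A^TA$ and $c=-A^Tb$. Linear and convex quadratic programs can also be written in this form. With $\mu=x^Ts/n$, define the wide neighbourhood

$$\mathcal W=\{(x,s):\ s=Mx+c,\ \ x,s>0,\ \ x_is_i\ge\mu/16\ \text{ for all } i\}.$$

Fix $(x,s)\in\mathcal W$ and let

$$D=\operatorname{diag}\big(\sqrt{x_i/s_i}\big),\qquad v_i=\sqrt{x_is_i/\mu},\qquad \tilde M=DMD,\qquad C=2(I+\tilde M)^{-1}-I.$$

Then $v\ge e/4$ and $\|v\|^2=n$. If $w=(I+\tilde M)u$, then $Cw=(I-\tilde M)u$, so $\|w\|^2-\|Cw\|^2=4u^T\tilde Mu\ge0$. Hence $\|C\|\le1$.

Since $I+\tilde M=D(M+D^{-2})D$, a product with $C$ or $C^T$ is one solve with $M+D^{-2}$ or its transpose. This is the only matrix that we factorize. For (1.1) it is the matrix (1.2) with $\Theta=D^{-2}$.

The function

$$G(a)=\|a\|^2-\|C(a-v)\|^2$$

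is convex because $\|C\|\le1$. We call $a\in\mathbb R^n$ *admissible* if

$$a\ge e/2,\qquad G(a)\le n/2,\qquad |C(a-v)|\le a+e/16. \tag{2.2}$$

**LEMMA 2.1.** *Let $a$ be admissible, $\zeta=C(a-v)$, and*

$$x^+=\tfrac12\sqrt\mu\,D(v+a+\zeta),\qquad s^+=\tfrac12\sqrt\mu\,D^{-1}(v+a-\zeta).$$

*Then $(x^+,s^+)\in\mathcal W$ and $(x^+)^Ts^+\le\frac34x^Ts$.*

*Proof.* We have $x=\sqrt\mu Dv$ and $s=\sqrt\mu D^{-1}v$. Therefore

$$x^+-x=\tfrac12\sqrt\mu\,D(I+C)(a-v),\qquad s^+-s=\tfrac12\sqrt\mu\,D^{-1}(I-C)(a-v).$$

As $I-C=\tilde M(I+C)$, we get $s^+=Mx^++c$. Both vectors are positive, since $v+a-|\zeta|\ge3e/16$. By convexity,

$$(x^+)^Ts^+/\mu=G\big((v+a)/2\big)\le\big(G(v)+G(a)\big)/2\le3n/4.$$

Finally,

$$4x_i^+s_i^+/\mu\ge(a_i+\tfrac14)^2-(a_i+\tfrac1{16})^2\ge\tfrac{63}{256},$$

so $x_i^+s_i^+\ge\frac1{16}\cdot\frac34\mu$. □

We shall obtain an admissible vector as an average. For $z\in\mathbb R^n$ let

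$$f(z)=\max\{|z|,e/2\},\qquad F(z)=C(f(z)-v)-z,\qquad \pi(z)=z^TF(z)+\tfrac12\|F(z)\|^2.$$

We have $\|f(z)\|^2\le\|z\|^2+n/4$. We also have $G(a)\ge2v^Ta-n$ for every $a$. These two facts give

$$-n\le G(f(z))\le n/4-2\pi(z),\qquad\text{and hence}\qquad \pi(z)\le5n/8. \tag{2.3}$$

It will therefore suffice to generate points $z$ over which the mean of $\pi$ is not too negative and every component of the mean of $F$ is small.

## 3. The look-ahead relaxation.

Fix an integer $p$ with $1\le p\le n^{1/3}$, and set

$$\theta=\sqrt{n/p},\quad \ell=4+\log n,\quad T=\lceil100\,\theta\ell\rceil,\quad \Gamma=pT,\quad h=\frac1{32\Gamma},\quad K=\frac Th.$$

In this section we assume that a matrix $B$ is available with

$$|B_{ij}-C_{ij}|\le\min\Big\{\frac1{800p},\,|C_{ij}|\Big\}\qquad\text{for all } i,j. \tag{3.1}$$

The method takes $K$ steps of length $h$, grouped into *sweeps*. It keeps vectors $y,z$ and a partition of the indices into *small*, *new* and *large* ones, denoted by $\mathcal S$, $\mathcal N$ and $\mathcal L$. Indices move only from $\mathcal S$ to $\mathcal N$ and from $\mathcal N$ to $\mathcal L$. The rows and columns of $C$ indexed by $\mathcal L$ are stored. Initially $y=0$ and all indices are small.

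Indices in $\mathcal N\cup\mathcal L$ are called *fast*. Let

$$\psi(t)=\theta^2\big(\cosh(t/\theta)-1\big).$$

A fast index has an anchor $\bar y_i$, and always $z_i=\psi'(\bar y_i)=\theta\sinh(\bar y_i/\theta)$. To *refresh* $i$ means to set $\bar y_i=y_i$. To *reset* $i$ means to set $\bar y_i=y_i=0$. The age $r_i$ is the number of steps since the last refresh or reset.

**One sweep.**

1. Set $z_i=\hat y_i=y_i$ for $i\in\mathcal S$. Let $z^\circ=z$ and compute $F(z^\circ)$. During this sweep use the model
$$\hat F(z)=F(z^\circ)+\hat C\big(f(z)-f(z^\circ)\big)-(z-z^\circ),$$
where $\hat C_{ij}=C_{ij}$ if $i\in\mathcal L$ or $j\in\mathcal L$, and $\hat C_{ij}=B_{ij}$ otherwise.

2. Repeat the following *step*.

   (a) Add $h\hat F_i(z)$ to $y_i$ for each fast $i$, and to $\hat y_i$ for each small $i$.

   (b) Move indices from $\mathcal S$ to $\mathcal N$ and reset them. Every index with $|\hat y_i|>3\theta$ must be moved. No index with $|\hat y_i|<2\theta$ may be moved.

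   (c) Refresh each fast $i$ with $|y_i-\bar y_i|>\theta/4$ or $(r_i+1)h\cosh(\bar y_i/\theta)>1/8$.

   Stop after $8\Gamma$ steps of this sweep, after $K$ steps in all, or as soon as
$$|\mathcal N|>p\qquad\text{or}\qquad\sum_{i\in\mathcal N}\psi(y_i)>n. \tag{3.2}$$

3. For $i\in\mathcal S$, add to $y_i$ the sum of the true increments $hF_i(z)$ over the sweep. Reset the indices in $\mathcal N$, compute their rows and columns of $C$, and move them to $\mathcal L$.

Part 2 makes no solves. The true increments in part 3 need only one solve, applied to $\sum h(f(z)-v)$. The output is

$$a=\frac1K\sum_{k=1}^Kf(z^k),$$

where $z^k$ is the vector used in (a) of the $k$th step.

For the analysis we regard $y_i$, $i\in\mathcal S$, as receiving its true increment during (a) of every step. Define the energy

$$\Psi=\sum_{i\in\mathcal S}\tfrac12y_i^2+\sum_{i\in\mathcal N\cup\mathcal L}\psi(y_i),$$

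and let $\Lambda$ be the total energy removed by resets so far. Moves and resets leave $\Psi+\Lambda$ unchanged.

**LEMMA 3.1.** *Suppose that (3.1) holds. After any number $k\le K$ of steps,*

$$\Psi+\Lambda+\frac14\sum_{j\le k}h\|F(z^j)\|^2\ \le\ \sum_{j\le k}h\Big(\pi(z^j)+\frac n{20}\Big)\ \le\ nT. \tag{3.3}$$

*Moreover, the following hold throughout.*

i) *Small indices satisfy $|y_i|\le4\theta$, and each move to $\mathcal N$ adds at least $\theta^2$ to $\Lambda$.*

ii) *$\sum_{i\in\mathcal N\cup\mathcal L}\cosh(y_i/\theta)\le\Gamma$. In particular, at most $\Gamma$ indices become fast.*

iii) *In every step, $\|\hat F(z)-F(z)\|_\infty\le\theta/100$.*

*Proof.* The second inequality in (3.3) follows from (2.3). By i), the sum in ii) is at most $(\Lambda+\Psi)/\theta^2$, which by (3.3) is at most $nT/\theta^2=\Gamma$. It remains to prove i), iii) and the first inequality in (3.3). We use induction on the number of steps, and assume all the assertions up to the beginning of a step.

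*The model error.* The steps of a sweep have total length at most $1/4$. Thus iii) gives $|\hat y_i-y_i|\le\theta/400$ on $\mathcal S$. By (b), an index that is small at the beginning of a step has

$$|y_i|\le3\theta+\theta/400. \tag{3.4}$$

In particular, $|z_j^\circ|\le4\theta$ for $j\in\mathcal N$. By (c), every fast index satisfies

$$|z_i|\le\theta\cosh(\bar y_i/\theta)\le2\theta\cosh(y_i/\theta). \tag{3.5}$$

Since (3.2) has not occurred in this sweep, $\sum_{\mathcal N}\cosh(y_i/\theta)\le2p$. Hence

$$\|z_{\mathcal N}\|_1\le4\theta p,\qquad\|(z-z^\circ)_{\mathcal N}\|_1\le8\theta p. \tag{3.6}$$

The vector $z-z^\circ$ vanishes on $\mathcal S$, the columns of $\hat C$ in $\mathcal L$ are exact, and $f$ is componentwise 1-Lipschitz. Therefore (3.1) and (3.6) give iii). Note also that $\hat F_i(z)=F_i(z)$ for $i\in\mathcal L$.

*The size of a step.* The energy bound at the start of the sweep gives $\|z_{\mathcal S}\|\le\theta\sqrt{2\Gamma}$. Together with (3.5) and ii), this yields $\|z\|\le3\theta\Gamma$. As $\sqrt n\le\theta\Gamma$,

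$$\|F(z)\|\le2\|z\|+\tfrac32\sqrt n\le7.5\,\theta\Gamma.$$

So (a) changes each $y_i$ by at most $8\theta\Gamma h=\theta/4$. With (3.4), this proves the first assertion of i). An index moved in (b) has $|y_i|\ge2\theta-\theta/400$, which proves the second.

*The energy.* Let $g_i$ be the rate at which $y_i$ changes in a step. Thus $g_i=\hat F_i(z)$ on $\mathcal N$ and $g_i=F_i(z)$ elsewhere. Divide the history of each index into runs of consecutive steps. A new run begins at each refresh or reset and, while the index is small, at each new sweep. The last run may be unfinished.

Consider a run of $r$ steps, and let $u=\sum hg_i$ be the change in $y_i$. Then

$$u^2\le rh\sum hg_i^2.$$

At the start of the run, the derivative of the $i$th energy term equals $z_i$. If the index is small, the second derivative is 1 and $rh\le1/4$. If the index is fast, then $|u|\le\theta/2$. In that case the second derivative along the displacement is at most $2\cosh(\bar y_i/\theta)$, and $rh\cosh(\bar y_i/\theta)\le1/8$. The last inequality follows from (c) when $r>1$ and from ii) when $r=1$.

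In both cases Taylor's formula bounds the increase of the energy term by $\sum h(z_ig_i+g_i^2/8)$. By (3.6) and iii), in every step

$$z^Tg+\frac18\|g\|^2\le z^TF+\frac14\|F\|^2+\frac{4\theta^2p}{100}+\frac{\theta^2p}{4\cdot10^4}\le\pi(z)-\frac14\|F\|^2+\frac n{20}.$$

Summing over all runs gives (3.3). □

The proof explains why a rough estimate is enough. The model error is caused only by new indices, and it enters the energy only through new indices. The many accumulated large indices, which may have very large values, contribute no error.

**THEOREM 3.1.** *If (3.1) holds, the output $a$ is admissible. The method makes at most $5T+1$ sweeps and $O(K)$ refreshes.*

*Proof.* Clearly $a\ge e/2$. By (3.3), the mean of $\pi(z^k)$ is at least $-n/20$. Convexity and (2.3) then give $G(a)\le n/4+n/10$.

Let $\bar z$ be the mean of the $z^k$. Then $|\bar z|\le a$ and

$$C(a-v)=\bar z+\frac1T\sum_khF(z^k).$$

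Split the $i$th component of the last sum according to the set containing $i$.

- The steps in $\mathcal S$ contribute at most $4\theta$ in absolute value.
- The steps in $\mathcal N$ contribute the value of $y_i$ before its second reset, up to an error of $\theta/400$.
- The steps in $\mathcal L$ contribute the final value of $y_i$.

By ii), a fast index has $|y_i|\le\theta\log(2\Gamma)$. Since $\Gamma\le101\,n\ell$ and $\ell\ge4$,

$$\Big|\sum_khF_i(z^k)\Big|\le\theta\big(5+2\log(2\Gamma)\big)\le5\theta\ell\le T/16.$$

Thus (2.2) holds.

At most $K/(8\Gamma)=4T$ sweeps have full length. A sweep ended by (3.2) adds at least $n$ to $\Lambda$, either through its moves or through its final resets. So there are at most $T$ such sweeps. Only the last sweep can end in another way.

A refresh caused by age ends a run with $rh\cosh(\bar y_i/\theta)>1/16$. By (3.5) and ii), these quantities sum to at most $2\Gamma T$. Hence there are at most $32\Gamma T=K$ such refreshes.

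A refresh caused by displacement ends a run with $|u|>\theta/4$ and $rh\le1/8$, so that $\sum hg_i^2>\theta^2/2$. By (3.3) and iii), the total of $h\|g\|^2$ over all steps is at most $9nT$. Hence there are at most $18\Gamma$ such refreshes. □

## 4. Block linear algebra.

We first obtain (3.1) from the sketch of Charikar, Chen and Farach-Colton [4].

**LEMMA 4.1.** *From $O(p^2\log n)$ products with $C^T$, all specified in advance, one obtains a representation of a matrix $B$ that satisfies (3.1) with probability at least $3/4$. Any column of $B$ can then be formed in $O(n\log n)$ operations.*

*Proof.* Let $\tau=1/(800p)$ and $k=36/\tau^2$. Give each row of $C$ an independent random sign, and assign it independently and uniformly to one of $k$ groups. The signed row sums of the groups require $k$ products with $C^T$.

Estimate $C_{ij}$ by entry $j$ of the sum for the group of $i$, multiplied by the sign of $i$. The error has mean zero and variance at most $\|Ce_j\|^2/k\le1/k$. It therefore exceeds $\tau/3$ in absolute value with probability at most $1/4$. The medians of $O(\log n)$ independent repetitions are within $\tau/3$ for all $n^2$ entries, with probability at least $3/4$.

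Define $B$ by replacing with zero every median of absolute value at most $2\tau/3$. At a replaced entry the error is $|C_{ij}|\le\tau$. At any other entry the error is at most $\tau/3\le|C_{ij}|$. □

There are $K=O(n\log^2n)$ steps, so updating all the numbers $\hat y_i$ would cost $\tilde O(n^2)$ operations. The next lemma avoids this. It affects only the operation count.

We use the following form of the Johnson–Lindenstrauss lemma [1]. If $\Phi$ has $k$ rows and independent entries $\pm1/\sqrt k$, then for each fixed $u$ we have $\|u\|/2\le\|\Phi u\|\le2\|u\|$ except with probability $2\exp(-c_0k)$. Here $c_0>0$ is an absolute constant.

**LEMMA 4.2.** *Suppose that (3.1) holds. With probability at least $3/4$, the method of Section 3 can be carried out in $\tilde O(n\sqrt{np})$ operations in addition to its solves.*

*Proof.* We maintain $\hat F_i(z)$ and the sums of $z_i$ and $f(z)_i$ only for the fast indices. A step or a refresh then costs $O(\Gamma)$. A move costs $\tilde O(n+\Gamma)$, and so does the start or end of a sweep. By Theorem 3.1 the total is $\tilde O(n\Gamma)=\tilde O(n\sqrt{np})$. It remains to implement (b).

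In each step consider the vector

$$d=F(z^\circ)+\sum_{j\in\mathcal L}\big(f(z)-f(z^\circ)\big)_j\,Ce_j+\sum_{j\in\mathcal N}\big(f(z)-f(z^\circ)\big)_j\,Be_j-(z-z^\circ).$$

It agrees with $\hat F(z)$ on $\mathcal S$. Condition (3.1) gives $\|(B-C)e_j\|\le1$, so (3.6) yields $\|d-F(z)\|\le8\theta p$.

Any sum of the vectors $hd$ within a sweep is a combination of $O(\Gamma)$ stored vectors. These are $F(z^\circ)$ and the columns and coordinate vectors of the fast indices. We maintain the coefficients, so a single $\hat y_i$ can be evaluated in $O(\Gamma)$ operations.

To *inspect* a small index means to evaluate $\hat y_i$ and to move the index if $|\hat y_i|\ge2\theta$. A *window* $W$ is a dyadic interval of steps within a sweep, and $d_W=\sum_Whd$. Let $\nu=2\lceil\log_2(8\Gamma)\rceil+2$. We use two rules.

- After the first step of a sweep, inspect all small indices. This costs $O(n)$, because $d=F(z^\circ)$ in that step.
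- At the end of each window $W$, inspect the small indices with $|(d_W)_i|\ge\theta/\nu$.

The steps since the last inspection of an index form a disjoint union of at most $\nu$ windows. Hence every index left in $\mathcal S$ has $|\hat y_i|\le3\theta$, as (b) requires.

To find the large entries of $d_W$, draw $\Phi$ with $O(\log n)$ rows. For each stored vector, precompute the images under $\Phi$ of its initial segments, at cost $O(n\log n)$. The norm of $d_W$ on any interval of indices can then be estimated in $O(\Gamma\log n)$ operations. Search the binary tree of dyadic index intervals, descending whenever the estimate is at least $\theta/(2\nu)$. Evaluate the entries exactly at the leaves.

The run defined by the two inspection rules does not depend on $\Phi$, and it involves polynomially many pairs of a window and an interval. With probability at least $3/4$, all the estimates for that run are correct within a factor 2. In that event the searches reproduce the run, by induction on the steps. The search for $W$ then visits

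$$O\big(1+\nu^2\theta^{-2}\|d_W\|^2\log n\big)$$

nodes.

The lengths $h|W|$ of the windows containing a given step sum to at most $1/2$. By the Cauchy–Schwarz inequality and (3.3),

$$\sum_W\|d_W\|^2\le\frac12\sum h\|d\|^2\le4nT+64\theta^2p^2T.$$

There are $O(K)$ windows, so the searches cost $\tilde O\big((K+p^2T)\Gamma\big)=\tilde O(n\sqrt{np}+np^2)$. The claim follows because $p^2\le\sqrt{np}$. □

**THEOREM 4.1.** *Let $M+M^T$ be positive semidefinite, let $(x,s)\in\mathcal W$, and let $1\le p\le n^{1/3}$ be an integer. There is a randomized procedure that uses*

- *one factorization of $M+\operatorname{diag}(s_i/x_i)$,*
- *$O(\sqrt{n/p}\,\log n)$ block solves of width $p$,*
- *$\tilde O(n\sqrt{np})$ further operations,*

*and with probability at least $1/2$ returns $(x^+,s^+)\in\mathcal W$ with $(x^+)^Ts^+\le\frac34x^Ts$. Otherwise it reports failure, and it can be repeated with the same factorization.*

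*Proof.* The products in Lemma 4.1 fill $O(p\log n)$ blocks, and $p\le\sqrt{n/p}$. A sweep needs two single solves, and $\lceil2|\mathcal N|/p\rceil$ blocks for the new rows and columns. There are at most $5T+1$ sweeps, and at most $pT$ indices pass through $\mathcal N$. So the sweeps use $O(T)$ blocks.

With probability at least $1/2$ the events in Lemmas 4.1 and 4.2 both occur. Theorem 3.1 and Lemma 2.1 then give the new point. We report failure if the bounds on solves or operations are exceeded, or if (2.2) fails. Checking (2.2) takes one more solve. □

For the NNLS problem a starting point in $\mathcal W$ is supplied by an artificial variable, as in [14].

**COROLLARY 4.1.** *Suppose that (1.1) has a solution $x^*$ with $\|x^*\|_\infty\le\rho$, where $\rho>0$ is known. Let $\gamma=\|\nabla q(\rho e)\|_\infty$, $\varepsilon>0$, and let $1\le p\le n^{1/3}$ be an integer. A point $x\ge0$ with $q(x)-q(x^*)\le\varepsilon$ can be computed with*

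$$O\big(\log(2+n\rho\gamma/\varepsilon)\big)$$

*factorizations of matrices (1.2). Each factorization is followed, in expectation, by $O(\sqrt{n/p}\,\log n)$ block solves of width $p$ and $\tilde O(n\sqrt{np})$ further operations.*

*Proof.* If $\gamma=0$, return $\rho e$. Otherwise consider the monotone complementarity problem in the variables $(x,t)$ with

$$s=\nabla q(x)+te,\qquad s_0=2n\rho-e^Tx.$$

Start from $x=\rho e$ and $t=3\gamma$. Then $2\rho\gamma\le x_is_i\le4\rho\gamma$ and $ts_0=3n\rho\gamma$. This point lies in the wide neighbourhood, and its gap is at most $7n\rho\gamma$.

Apply Theorem 4.1 repeatedly until the gap is at most $\varepsilon$. The bordered systems reduce to systems with (1.2), at the cost of one extra solve per factorization. At every feasible point, convexity gives

$$q(x)-q(x^*)\le(s-te)^T(x-x^*)\le x^Ts+ts_0.\qquad\square$$

## 5. A lower bound for frozen factorizations.

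We now show that fewer consecutive solves must be paid for with proportionally more right-hand sides. The first lemma concerns a random unitary matrix. Apart from $A$, $b$, $q$, $x$, $s$, $n$, $p$ and $e$, the symbols in this section are defined anew.

**LEMMA 5.1.** *Let $Q$ be a Haar distributed unitary matrix of order $m$, and let $g$ be a fixed unit vector. A randomized procedure submits at most $J\ge1$ adaptively chosen batches of vectors. The vectors of a batch are all multiplied by $Q$ or all by $Q^*$. Suppose that at most $m/8$ vectors are submitted and that $m\ge51200J$. Let $\mathcal V$ be the span of the vectors submitted to $Q$ and those returned by $Q^*$. With probability at least $3/4$, all $w\in\mathcal V$ and $t\in\mathbb C$ satisfy*

$$|g^*w|\le58\sqrt J\,\|(I-Q)w\|,\qquad|t|\le230\sqrt J\,\|(I-Q)w-tg\|. \tag{5.1}$$

*Proof.* Reveal the products one at a time, and let $\mathcal V$ denote the span at the current time. Let $P$ and $P'$ be the orthogonal projectors onto $\mathcal V^\perp$ and $(Q\mathcal V)^\perp$. Given the past, $Q$ is a Haar distributed isometry between these two spaces, whose dimension is $d\ge m/2$.

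After orthonormalization, a batch for $Q$ consists of orthonormal vectors $v\in\mathcal V^\perp$. Each answer $u=Qv$ is uniform on the unit sphere of the current space $(Q\mathcal V)^\perp$. For $Q^*$ the roles of $u$ and $v$ are exchanged.

Let $Q_{\mathcal V}=Q(I-P)$ and $R=(I-Q_{\mathcal V})^{-1}$, so that $R=I$ initially. From $Q_{\mathcal V}R=RQ_{\mathcal V}=R-I$ we obtain

$$Y:=R+R^*-I=R^*PR=RP'R^*. \tag{5.2}$$

A unit vector $v\perp\mathcal V$ satisfies $Rv=v$, and hence $v^*Yv=1$.

*One product.* Revealing $u=Qv$ changes $R$ by

$$\Delta=\frac{Ruv^*R}{1-\zeta},\qquad\zeta=v^*Ru.$$

By (5.2), $\|P'R^*v\|=1$. So $\zeta$ is distributed as one coordinate of a uniform unit vector in $\mathbb C^d$. In particular $|\zeta|<1$ almost surely, and the inverse continues to exist. Expanding in powers of $\zeta$ and using Gauss's summation formula, we get

$$\mathbb E|1-\zeta|^{-4}=\sum_{j\ge0}(j+1)^2\frac{j!\,(d-1)!}{(d+j-1)!}=\frac{(d-1)(d-2)}{(d-3)(d-4)}\le2.$$

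Also $\mathbb E\|Zu\|^4\le2\|ZP'\|_F^4/d^2$ for every fixed matrix $Z$. Let $Z_1,Z_2$ be matrices determined by the past. The Cauchy–Schwarz inequality gives

$$\mathbb E\big[\|Z_1\Delta Z_2\|_F^2\mid\text{past}\big]\le\frac4m\operatorname{tr}(Z_1YZ_1^*)\,\|v^*RZ_2\|^2. \tag{5.3}$$

Averaging over the phase of $u$ shows that $\mathbb E[\Delta\mid\text{past}]=0$. The case of $Q^*$ follows by taking adjoints. Thus $Y$ is a positive semidefinite matrix martingale with mean $I$.

*One batch.* Condition on the beginning of a batch $v_1,\dots,v_k$ for $Q$. Let $R_j$ be the value of $R$ after $j$ of its products, and put

$$\sigma=\sum_{j=1}^k\mathbb E\|v_j^*R_{j-1}Z_2\|^2.$$

Until $v_j$ is processed we have $v_j^*Yv_j=1$. Orthogonality of martingale increments and (5.3), with $Z_1=v_j^*$, give

$$\mathbb E\|v_j^*R_{j-1}Z_2\|^2\le\|v_j^*R_0Z_2\|^2+\frac4m\sum_{i<j}\mathbb E\|v_i^*R_{i-1}Z_2\|^2.$$

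Sum over $j$ and use $k\le m/8$. This yields

$$\sigma\le2\|PR_0Z_2\|_F^2=2\operatorname{tr}(Z_2^*YZ_2), \tag{5.4}$$

where $P$ and $Y$ are taken at the beginning of the batch. For fixed $Z_2$, the right-hand side has mean $2\|Z_2\|_F^2$, whatever the size of the batch.

*All batches.* Stop the process when $\operatorname{tr}Y>20m$ or $g^*Yg>20$. By the maximal inequality for nonnegative martingales, this happens with probability at most $1/10$.

Take $Z_1\in\{I,g^*\}$ and $Z_2\in\{I,g\}$. By (5.3), (5.4) and their adjoint versions, the stopped process satisfies

$$\mathbb E\|Z_1(R-I)Z_2\|_F^2\le\frac{160J}m\,\|Z_1\|_F^2\|Z_2\|_F^2.$$

Apply Markov's inequality three times, each with failure probability $1/20$. With probability at least $3/4$, the final matrix $R$ satisfies

$$\|(R-I)g\|^2\le3200J,\qquad\|(R-I)^*g\|^2\le3200J,\qquad|g^*(R-I)g|^2\le\frac{3200J}m\le\frac1{16}.$$

In this event

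$$\|R^*g\|\le58\sqrt J,\qquad\|Yg\|\le115\sqrt J,\qquad g^*Yg\ge1/2.$$

For $w\in\mathcal V$ we have $w=R(I-Q)w$, which gives the first inequality in (5.1). By (5.2), also $Y(I-Q)w=R^*Pw=0$. Therefore

$$t\,g^*Yg=-g^*Y\big((I-Q)w-tg\big),$$

which gives the second. □

We apply the lemma to NNLS problems for which $x=s=e$ lies on the central path. The matrix factorized at this point is $A^TA+I$.

**THEOREM 5.1.** *There is an absolute constant $c_1>0$ with the following property. Consider the problems (1.1) in which $A$ is square, $\kappa_2(A)\le n$ and $\nabla q(e)=e$. A randomized method is given $b$. It accesses $A$ only through at most $r\ge1$ adaptively chosen blocks, containing at most $N\ge1$ vectors in all. Each vector may be multiplied by $A$, by $A^T$, or by $(A^TA+tI)^{-1}$ for any scalar $t\ge0$. Suppose that on every such problem, with probability at least $1/2$, the method returns $x$ with*

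$$x\ge0,\qquad\nabla q(x)\ge0,\qquad x^T\nabla q(x)\le3n/4. \tag{5.5}$$

*Then $rN\ge c_1n$. In particular, blocks of width $p$ require $r\ge\sqrt{c_1n/p}$.*

*Proof.* We may assume $r\le N$. Put $m=4\cdot10^5N$. If $n<128m$, the conclusion holds with a small $c_1$. So assume $n\ge128m$.

*The problem.* Let $Q$ be Haar unitary of order $m$. Identify $\mathbb C^m$ with $\mathbb R^{2m}$, so that $Q^*$ becomes $Q^T$, and let $g$ be the first coordinate vector.

In $\mathbb R^n$ choose disjoint pairs of coordinates: $2m-1$ pairs of a first kind and $2m$ of a second kind. Each pair $\{i,j\}$ has a sum vector $(e_i+e_j)/\sqrt2$ and a difference vector $(e_i-e_j)/\sqrt2$. Let $u_0$ be the normalized indicator vector of the unpaired coordinates.

Let $V_1$ have first column $u_0$, followed by the difference vectors of the first kind. Let the columns of $V_2$ be the difference vectors of the second kind. Let $\mathcal X$ be spanned by the sum vectors of the first kind and by

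$$V_1(I+Q)w+V_2(I-Q)w,\qquad w\in\mathbb R^{2m}.$$

With $\Pi$ the orthogonal projector onto $\mathcal X$, define

$$A=n^{-1/2}\Pi+n^{1/2}(I-\Pi),\qquad b=Ae-A^{-1}e.$$

Then $\kappa_2(A)=n$ and $\nabla q(e)=e$.

Every permitted operator is a known linear combination of $I$ and $\Pi$. The matrix $\frac12\big(V_1(I+Q)+V_2(I-Q)\big)$ has orthonormal columns. Hence a block of products with $\Pi$ is obtained from one batch for $Q^*$ and one batch for $Q$. The vector $b$ requires one product with $\Pi$.

*Consequences of success.* Suppose that (5.5) holds. Put $\xi=x-e$ and $\eta=A^TA\xi$. Then $\xi\ge-e$, $\eta\ge-e$ and

$$e^T(\xi+\eta)+\|A\xi\|^2\le-n/4. \tag{5.6}$$

In particular $\|A\xi\|^2\le2n$. It follows that $\xi'=\Pi\xi$ and $\eta'=(I-\Pi)\eta$ satisfy

$$\|\xi-\xi'\|\le\sqrt2,\qquad\|\eta-\eta'\|\le\sqrt2.$$

The paired coordinates contribute at least $-16m\ge-n/8$ to $e^T(\xi+\eta)$. So (5.6) gives

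$$|u_0^T\xi'|+|u_0^T\eta'|\ge\sqrt n/8-2\sqrt2. \tag{5.7}$$

Let $w=\frac12(V_1+V_2)^T\xi'$ and $w'=\frac12(V_1+V_2)^T\eta'$. Since $\xi'\in\mathcal X$ and $\eta'\perp\mathcal X$,

$$V_1^T\xi'=(I+Q)w,\quad V_2^T\xi'=(I-Q)w,\quad V_1^T\eta'=(I-Q)w',\quad V_2^T\eta'=(I+Q)w'.$$

The two entries of $\xi'$ on each pair of the second kind sum to zero. As $\xi\ge-e$, we obtain

$$\|(I-Q)w\|\le\sqrt2\big(\sqrt{2m}+\|\xi-\xi'\|\big)\le4\sqrt m.$$

The same argument applies to $\eta'$ on the pairs of the first kind. It gives

$$\|(I-Q)w'-(u_0^T\eta')g\|\le4\sqrt m.$$

*Conclusion.* Extend the method so that it computes $\Pi\xi$ and then submits $w$ and $w'$ to $Q$. Including the computation of $b$, there are at most $2r+5\le J:=7r$ batches and at most $2N+6\le m/8$ vectors. Also $m\ge51200J$, so Lemma 5.1 applies.

With positive probability, (5.1) and (5.5) hold together. Since $u_0^T\xi'=2g^Tw-g^T(I-Q)w$, in that event

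$$|u_0^T\xi'|\le468\sqrt{Jm},\qquad|u_0^T\eta'|\le920\sqrt{Jm}.$$

Comparison with (5.7) gives $n=O(Jm)=O(rN)$. The last assertion follows by taking $N=pr$. □

The procedure of Theorem 4.1 belongs to the class of methods in Theorem 5.1. Thus, for $1\le p\le n^{1/3}$ and a frozen scaling, the worst-case number of block solves that a randomized method needs to reduce the gap by the factor $3/4$ lies between $\Omega(\sqrt{n/p})$ and $O(\sqrt{n/p}\,\log n)$. We do not know whether the lower bound is attained for wider blocks, or whether it persists when refactorization is allowed.

## REFERENCES

[1] D. Achlioptas, *Database-friendly random projections: Johnson–Lindenstrauss with binary coins*, J. Comput. System Sci., 66 (2003) pp. 671–687.

[2] S. Bellavia, J. Gondzio, B. Morini, *Regularization and preconditioning of KKT systems arising in nonnegative least-squares problems*, Numer. Linear Algebra Appl., 16 (2009) pp. 39–61.

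[3] M. Braverman, E. Hazan, M. Simchowitz, B. Woodworth, *The gradient complexity of linear regression*, arXiv:1911.02212.

[4] M. Charikar, K. Chen, M. Farach-Colton, *Finding frequent items in data streams*, Theoret. Comput. Sci., 312 (2004) pp. 3–15.

[5] S. Cipolla, J. Gondzio, *Proximal stabilized interior point methods for quadratic programming and low-frequency-updates preconditioning techniques*, arXiv:2205.01775.

[6] M. Dereziński, E.N. Epperly, R.A. Meyer, *The matrix-vector complexity of $Ax=b$*, arXiv:2602.04842.

[7] S. Dong, Y.T. Lee, G. Ye, *A nearly-linear time algorithm for linear programs with small treewidth: a multiscale representation of robust central path*, Proc. STOC, 2021.

[8] A. Fettweis, *Wave digital filters: theory and practice*, Proc. IEEE, 74 (1986) pp. 270–327.

[9] U. Ghai, E. Hazan, Y. Singer, *Exponentiated gradient meets gradient descent*, Proc. ALT, 2020.

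[10] J. Gondzio, *Multiple centrality corrections in a primal-dual method for linear programming*, Comput. Optim. Appl., 6 (1996) pp. 137–156.

[11] J. Gondzio, F.N.C. Sobral, *Polynomial worst-case iteration complexity of quasi-Newton primal-dual interior point algorithms for linear programming*, arXiv:2208.08771.

[12] S. Jiang, R. Kyng, G. Zöcklein, *Solving linear programs in truly matrix multiplication time*, arXiv:2612.24403.

[13] I. Karmarkar, L. O'Carroll, A. Sidford, *Solving matrix games with near-optimal matvec complexity*, arXiv:2601.02347.

[14] M. Kojima, S. Mizuno, A. Yoshise, *A polynomial-time algorithm for a class of linear complementarity problems*, Math. Program., 44 (1989) pp. 1–26.

[15] G. Kornowski, O. Shamir, *The oracle complexity of simplex-based matrix games*, arXiv:2412.06990.

[16] Y.T. Lee, A. Sidford, *Path finding methods for linear programming*, Proc. FOCS, 2014.

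[17] P.A. Mello, P. Pereyra, T.H. Seligman, *Information theory and statistical nuclear reactions I*, Ann. Physics, 161 (1985) pp. 254–275.

[18] A. Vladu, *Breaking the barrier of self-concordant barriers: faster interior point methods for M-matrices*, arXiv:2504.20619.

[19] F. Zanetti, J. Gondzio, *A factorisation-based regularised interior point method using the augmented system*, arXiv:2508.04370.
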